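# A Short Proof of the Matrix Completion Bound for Ultrasound Calibration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the calibration of an ultrasound scanner whose sensors lie near a circle. The distances between the sensors are measured with noise, all short distances are lost, and others are lost at random. Parhizkar, Karbasi, Oh and Vetterli bounded the error made when OptSpace completes the matrix of squared distances. Their proof rests on the general theory of OptSpace and on explicit computations for the ring. We prove their theorem without either. Since a constant fraction of the entries is sampled, the descent is controlled by a one-line identity between projections, and the only probabilistic tools needed are the inequalities of Hoeffding and Markov. The argument also reduces the error due to the lost short distances from $(\log n/n)^{3/2}$ to $(\log n/n)^2$.

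## I. Introduction

A tomographic image can be trusted only if the positions of the sensors are known. In a circular ultrasound scanner, these positions can be inferred from the times of flight between sensors in a homogeneous medium. Three defects of the data stand in the way:

- nearby sensors cannot measure their distance;
- other measurements fail at random;
- the remaining measurements are noisy.

Parhizkar, Karbasi, Oh and Vetterli [1] complete the matrix of squared distances with OptSpace [2], [3], and then recover the positions by multidimensional scaling (MDS). Their main theorem bounds the completion error under arbitrary noise. Our aim is a short and self-contained proof of it.

### A. Related work

The proof in [1] verifies the hypotheses of Theorem 1.2 of Keshavan, Montanari and Oh [3]. It computes moments of the sensor distribution, and it bounds the area of the intersection of a disc with the ring from both sides. Taghizadeh et al. [4] take the same route for microphone arrays, and we know of no other proof. Most of the difficulty lies in the quoted theorem. That theorem is designed for very sparse samples, and it requires spectral estimates for sparse random matrices, a penalty that keeps the iterates incoherent, and detailed estimates of the cost and its gradient.

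We keep three ideas from [1]: the lost short distances are treated as noise, their norm is bounded by row sums, and the squared distance matrix is factored explicitly. From [2], [3] we keep the plan of first confining the descent and then examining its critical points.

The closest work to our method is that of Wei, Cai, Chan and Leung [5]. They showed that, within relative distance of order $\sqrt p$ from the true matrix, the tangent space isometry of Candès and Recht [6] suffices, and the iterates need not be incoherent. See also [7, Theorem 4.1]. These results concern exact data and a different iteration. We use the same observation for OptSpace under arbitrary noise, and our Lemma 3 is a variant of [5, Lemmas 4.1 and 4.2]. To prove the isometry we use an elementary inequality of the kind found in [8] and [9, Lemma 4.4].

Sections II–IV describe the model and the algorithms. Section V states the theorem and Section VI proves it, with two concentration lemmas deferred to Appendices A and B. Appendix C, which the theorem does not need, treats the penalized variant of OptSpace.

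## II. Problem Setting

Fix $r_0>0$, $0<a\le 2r_0$, $\delta>0$ and $0<p\le1$. Constants, including those in $O(\cdot)$ and $o(\cdot)$, may depend only on these four parameters.

The sensors $x_1,\dots,x_n$ are independent and uniform on the ring $\{x\in\mathbb R^2: |\,\|x\|-r_0|\le a/2\}$. Let $d_{ij}=\|x_i-x_j\|$ and $M=[d_{ij}^2]$. The *structured missing entries* are
$$\mathcal S=\{(i,j): i\ne j,\ d_{ij}\le\delta_n\},\qquad \delta_n=\delta r_0\sqrt{\log n/n}.$$
Let $M^s$ equal $M$ on $\mathcal S$ and zero elsewhere.

Outside $\mathcal S$, the measured distance is $d_{ij}+Z_{ij}$, where $Z$ is arbitrary. As in the theorem of [1], any time delay is known and has been removed. The noise on the squared distances is $\Xi_{ij}=Z_{ij}^2+2Z_{ij}d_{ij}$ outside $\mathcal S$, and we put $\Xi_{ij}=0$ on $\mathcal S$. In [1], $M$ and $\Xi$ are called $\bar D$ and $Y^{\bar s}$.

Each pair $(i,j)$ is kept in a set $E$ with probability $p$, independently of the other pairs and of the sensors. The projection $\mathcal P_E$ sets the entries outside $E$ to zero. The squared measurements are therefore
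$$N=\mathcal P_E M+Q,\qquad Q=\mathcal P_E(\Xi-M^s).\tag{1}$$

## III. Matrix Completion

OptSpace, as described in [1, Section IV], has three steps.

1. *Trimming.* Trim the rows and columns that have more than twice the average number of samples.
2. *Projection.* Divide by $p$ and compute the rank-4 truncated singular value decomposition $X_0S_0Y_0^T$.
3. *Descent.* Starting from $(X_0,Y_0)$, locally minimize
$$F(X,Y)=\min_{S\in\mathbb R^{4\times4}}\tfrac12\|\mathcal P_E(XSY^T)-N\|_F^2\tag{2}$$
over $n\times4$ matrices $X,Y$ with orthonormal columns.

The cost depends only on the column spaces, so it is a function on a product of two Grassmann manifolds. Write $P_X=XX^T$. We recall that
$$\|P_X-P_{X'}\|_2=\|(I-P_X)P_{X'}\|_2$$
is the sine of the largest principal angle between the two spaces. In particular, it is at most their geodesic distance.

No step rule is specified in [1]. For definiteness, each step minimizes $F$ on the geodesic arc of length $\gamma$ in the direction $-\operatorname{grad}F$, for any fixed $0<\gamma\le\sqrt p/16$. The output is $\widehat M=XSY^T$, where $(X,Y)$ is any limit point and $S$ attains the minimum in (2). The proof applies to any other rule that does not increase $F$, takes steps of length at most $\sqrt p/16$, and has critical limit points.

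## IV. Position Reconstruction

Let $V$ be the matrix with rows $x_i^T$, and let $L=I-\frac1n\mathbf 1\mathbf 1^T$. Then $LVV^TL=-\frac12LML$. Classical MDS returns an $n\times2$ matrix $\widehat V$ minimizing $\|\widehat V\widehat V^T+\frac12L\widehat ML\|_F$. The error up to rigid motions is measured by
$$\operatorname{dist}(V,\widehat V)=\tfrac1n\|LVV^TL-L\widehat V\widehat V^TL\|_F .$$

## V. Main Results

Let $\sigma=\sigma_4(M)$ be the fourth singular value of $M$.

**Theorem 1** ([1, Theorem 1]). *There are constants $C_1,C_2$ such that, for every $n\ge4$, the following holds with probability greater than $1-n^{-3}$. For every noise matrix $Z$,*
$$\frac1n\|M-\widehat M\|_F\le C_1\Big(\frac{\log n}{n}\Big)^{3/2}+C_2\frac{\|\mathcal P_E\Xi\|_2}{pn}\tag{3}$$
*whenever the right-hand side is less than $\sigma/n$.*

We prove a sharper statement. For large $n$, with the same probability,
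$$\|Q\|_2\le\frac{p^2\sigma}{800}\quad\Longrightarrow\quad\|M-\widehat M\|_F\le\frac{16\,\|Q\|_2}{p}.\tag{4}$$
By Lemma 1 below, the structured missing entries thus contribute only $O((\log n/n)^2)$ to the left-hand side of (3).

The condition in (4) leads to $C_2=800/p$, which does not depend on the ring. The constant supplied by [3] depends instead on the ring and not on $p$, and it refers to a penalized cost. Appendix C obtains that form of the theorem by the same argument.

**Corollary 1** ([1]). *Under the same conditions, $\operatorname{dist}(V,\widehat V)$ is at most the right-hand side of (3).*

*Proof.* The matrix $LV$ competes in the minimization that defines $\widehat V$. By the triangle inequality, $\|LVV^TL-\widehat V\widehat V^T\|_F\le\|L(M-\widehat M)L\|_F$. Multiplication by $L$ does not increase norms, so $\operatorname{dist}(V,\widehat V)\le\|M-\widehat M\|_F/n$. ∎

## VI. Proof of Theorem 1

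Let the columns of $U$ be an orthonormal basis of the range of $M$. Denote the rows of $U$ by $u_i^T$, and put $P=UU^T$. Randomness enters only through the next two lemmas, which are proved in Appendices A and B.

**Lemma 1.** *There are constants $c,\mu>0$ such that, with probability $1-O(n^{-4})$, the matrix $M$ has rank 4 and*
$$\sigma\ge cn,\qquad \max_i\|u_i\|^2\le\frac\mu n,\qquad \max_E\|\mathcal P_EM^s\|_2=O\Big(\frac{\log^2n}{n}\Big).\tag{5}$$

**Lemma 2.** *Fix sensor positions satisfying (5). With probability $1-O(n^{-4})$, nothing is trimmed, $\|p^{-1}\mathcal P_EM-M\|_2=o(n)$, and*
$$\tfrac34\sqrt p\,\|H\|_F\le\|\mathcal P_EH\|_F\le\tfrac54\sqrt p\,\|H\|_F\quad\text{whenever }(I-P)H(I-P)=0.\tag{6}$$

For large $n$, both conclusions hold with probability greater than $1-n^{-3}$. We assume them from now on. To any $X,Y$ with orthonormal columns and any $S$, we associate
$$\Delta=XSY^T-M,\qquad d=\|\Delta\|_F,\qquad \theta=\max\{\|P_X-P\|_2,\ \|P_Y-P\|_2\},$$
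and the two remainders
$$R=(I-P)\Delta(I-P),\qquad R'=(I-P_X)\Delta(I-P_Y).$$

**Lemma 3.**

*(a) $\theta\le\|\Delta\|_2/\sigma$.*

*(b) $\|R\|_F\le\theta d$ and $\|R'\|_F\le\theta d$.*

*(c) If $\theta\le\sqrt p/8$, then $\|\mathcal P_E\Delta\|_F\ge\frac12\sqrt p\,d$ and $\|\mathcal P_ER'\|_F\le\frac14\|\mathcal P_E\Delta\|_F$.*

*Proof.* We have $(I-P_X)\Delta=-(I-P_X)M$. The operator norm of this matrix is at least $\sigma\|(I-P_X)P\|_2$. Together with the transposed statement for $Y$, this gives (a).

Multiplying the same equation on the right by $I-P$ gives the key identity
$$(I-P_X)\,\Delta\,(I-P)=0.\tag{7}$$
Subtracting (7) from $R$ and from $R'$, we find
$$R=(P_X-P)\Delta(I-P),\qquad R'=(I-P_X)\Delta(P-P_Y),$$
which gives (b).

For (c), apply (6) to $H=\Delta-R$. Since $\mathcal P_E$ does not increase the Frobenius norm,
$$\|\mathcal P_E\Delta\|_F\ge\tfrac34\sqrt p\,(1-\theta)d-\|\mathcal P_ER\|_F\ge\big(\tfrac34\cdot\tfrac78-\tfrac18\big)\sqrt p\,d\ge\tfrac12\sqrt p\,d .$$
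The last claim follows from $\|\mathcal P_ER'\|_F\le\sqrt p\,d/8$. ∎

We now prove (4). Put $\epsilon=p\sigma/400$ and assume $\|Q\|_2\le p\epsilon/2$. The noise will be handled by the duality between the operator and nuclear norms, in the form
$$|\langle Q,H\rangle|\le3\|Q\|_2\|H\|_F\qquad\text{if }\operatorname{rank}H\le8.\tag{8}$$

**Step 1: the descent stays near $M$.** By (1), (5) and Lemma 2, $\|N/p-M\|_2\le\epsilon$ for large $n$. Since $X_0S_0Y_0^T$ is a best rank-4 approximation of $N/p$ in operator norm, its error $\Delta_0$ satisfies
$$\|\Delta_0\|_2\le2\epsilon,\qquad d_0\le6\epsilon,\qquad\theta_0\le2\epsilon/\sigma\le\sqrt p/16.\tag{9}$$

Let $\mathcal K$ be the compact set of pairs with $\theta\le\sqrt p/8$. On $\mathcal K$, Lemma 3(c) shows that $\|\mathcal P_E\Delta\|_F\to\infty$ as $\|S\|_F\to\infty$. The least squares problem (2) is therefore nondegenerate, so its minimizer $S$ and its value $F$ are smooth near $\mathcal K$.

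Take $(X,Y)\in\mathcal K$ with $F(X,Y)\le F(X_0,Y_0)$, and let $S$ be optimal. Expanding $\|\mathcal P_E\Delta-Q\|_F^2\le\|\mathcal P_E\Delta_0-Q\|_F^2$, and using Lemma 3(c) and (8), we get
$$\tfrac p4d^2\le\|\mathcal P_E\Delta_0\|_F^2+2\langle Q,\Delta-\Delta_0\rangle\le\|\mathcal P_E\Delta_0\|_F^2+3p\epsilon(d+d_0).\tag{10}$$
By (9), the number $t=\sqrt p\,d/\epsilon$ satisfies $t^2/4\le54+3t$, so $t\le25$. Hence
$$\theta\le d/\sigma\le\sqrt p/16.\tag{11}$$

Along one search arc, $\theta$ changes by at most $\sqrt p/16$. An arc that starts from a point with $\theta\le\sqrt p/16$ therefore lies in $\mathcal K$. By induction, (11) holds at every iterate, and by continuity it holds at every limit point.

**Step 2: limit points are critical.** Let $F_k$ and $g_k$ be the cost and the norm of its gradient at the $k$th iterate. The gradient is Lipschitz near $\mathcal K$. So there is a $\Lambda$, independent of $k$, with $F_k-F_{k+1}\ge sg_k-\Lambda s^2$ for all small $s>0$. The left-hand side tends to zero, so $\limsup g_k\le\Lambda s$. Letting $s\to0$ gives $g_k\to0$.

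**Step 3: the error at a critical point.** Let $(X,Y)$ be a limit point, with optimal $S$ and residual $T=\mathcal P_E\Delta-Q$. Optimality of $S$ means that $X^TTY=0$. Since $d<\sigma$, the matrix $XSY^T$ has rank 4, so $S$ is invertible. Consider the tangent direction
$$\dot X=(I-P_X)\Delta YS^{-1},\qquad\dot Y=(I-P_Y)\Delta^TXS^{-T}.\tag{12}$$
The derivative of $F$ in this direction is
$$\langle T,\dot XSY^T+XS\dot Y^T\rangle=\langle T,\Delta-R'-P_X\Delta P_Y\rangle=\langle T,\Delta-R'\rangle,\tag{13}$$
and it vanishes. The matrix $\Delta-R'=P_X\Delta+(I-P_X)\Delta P_Y$ has rank at most 8 and Frobenius norm at most $d$. Lemma 3(c) and (8) now give
$$\tfrac3{16}\,p\,d^2\le\tfrac34\|\mathcal P_E\Delta\|_F^2\le\langle\mathcal P_E\Delta,\Delta-R'\rangle=\langle Q,\Delta-R'\rangle\le3\|Q\|_2\,d .$$
This proves (4) for all $n\ge n_0$, where $n_0$ is a constant.

**Choice of constants.** Take $C_2=800/p$. By (1) and (5), if $C_1$ is large enough, the right-hand side of (3) is at least $800\|Q\|_2/(p^2n)$. For $n\ge n_0$, the proviso of the theorem then implies the condition in (4), and the conclusion of (4) implies (3).

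Finally, $\sigma/n\le(2r_0+a)^2$ always holds. After enlarging $C_1$, the proviso is never met for $4\le n<n_0$. This proves Theorem 1. ∎

## VII. Conclusion and Future Work

At the constant sampling rate of the calibration problem, the trivial bound $\|\mathcal P_ER\|_F\le\|R\|_F$ loses only a constant. Combined with (7), it replaces the general theory of OptSpace. We have not tried to make $n_0$ small. Like the theorem of [1], our result assumes a known time delay, and it would be useful to extend the argument to estimate the delay as well.

## Appendix

We use Hoeffding's inequality in the following form. A sum of $n$ independent centered variables, each at most $b$ in absolute value, exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2nb^2)}$.

### A. Proof of Lemma 1

Let $\phi(x)=(1,x,\|x\|^2)\in\mathbb R^4$, and let $\Phi$ have rows $\phi(x_i)^T$. Then $M=\Phi J\Phi^T$, where the map $J(s,v,t)=(t,-2v,s)$ has singular values $2,2,1,1$.

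The matrix $\mathbb E[\phi\phi^T]$ is positive definite, since a nonzero polynomial cannot vanish almost everywhere on the ring. Call its least eigenvalue $2c$. By Hoeffding's inequality for the 16 entries, $\Phi^T\Phi\succeq cnI$ except with exponentially small probability. Put $B=(\Phi^T\Phi)^{1/2}$. We may take $U=\Phi B^{-1}$, and then $M=U(BJB)U^T$. Thus $M$ has rank 4, $\sigma\ge cn$, and $\|u_i\|^2\le\mu/n$ with $\mu=\max\|\phi\|^2/c$, the maximum being over the ring.

The ring has area $2\pi r_0a$. Given $x_i$, each other sensor therefore lies within $\delta_n$ of $x_i$ with probability at most
$$\frac{\pi\delta_n^2}{2\pi r_0a}=\frac{\beta\log n}{n},\qquad\text{where }\beta=\frac{\delta^2r_0}{2a}.$$
The number $m_i$ of such sensors satisfies $\mathbb E\,e^{m_i}\le(1+2\beta\log n/n)^n\le n^{2\beta}$. By Markov's inequality and a union bound, $\max_i m_i\le(2\beta+5)\log n$ except with probability $n^{-4}$. Every row and column sum of the nonnegative matrix $\mathcal P_EM^s$ is then at most $(2\beta+5)\delta_n^2\log n$, and hence so is its operator norm. ∎

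### B. Proof of Lemma 2

Let $W_{ij}=\mathbf 1\{(i,j)\in E\}-p$. Consider the sums
$$\sum_jW_{ij},\qquad\sum_jW_{ij}W_{kj}\quad(i\ne k),\qquad\text{the entries of }\ n\sum_jW_{ij}u_ju_j^T,$$
and the same sums for $W^T$. There are $O(n^2)$ of them, and each has $n$ independent, centered, bounded terms. By Hoeffding's inequality, with probability $1-O(n^{-4})$ all of them are at most $n^{2/3}$ in absolute value.

The first sums show that nothing is trimmed when $n$ is large. The second bound the absolute row sums of $WW^T$ by $n+n^{5/3}$, so $\|W\|_2\le2n^{5/6}$.

For vectors $f_i,g_j$ in any Euclidean space,
$$\Big|\sum_{i,j}W_{ij}\langle f_i,g_j\rangle\Big|\le\|W\|_2\Big(\sum_i\|f_i\|^2\Big)^{1/2}\Big(\sum_j\|g_j\|^2\Big)^{1/2}.\tag{14}$$
Indeed, if $f$ and $g$ are the matrices with these rows, the left-hand side is $|\langle f,Wg\rangle|$. Taking $f_i=v_i\phi(x_i)$ and $g_j=w_jJ\phi(x_j)$ for unit vectors $v,w$ gives $\|\mathcal P_EM-pM\|_2=O(\|W\|_2)=o(n)$.

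If $(I-P)H(I-P)=0$, then $H=UA^T+BU^T$ with $A=H^TU$ and $B=(I-P)HU$. Moreover, $\|H\|_F^2=\|A\|_F^2+\|B\|_F^2$. In terms of the rows $a_j^T$ of $A$ and $b_i^T$ of $B$,
$$\|\mathcal P_EH\|_F^2-p\|H\|_F^2=\sum_{i,j}W_{ij}\Big[(u_i^Ta_j)^2+(b_i^Tu_j)^2+2\langle u_ib_i^T,a_ju_j^T\rangle\Big].$$
By the third family of sums, the two squares together contribute at most $4n^{-1/3}\|H\|_F^2$ in absolute value. By (14) and (5), the last term contributes at most $2\|W\|_2(\mu/n)\|A\|_F\|B\|_F$. The total is $O(n^{-1/6})\|H\|_F^2$, which gives (6) for large $n$. ∎

### C. The Penalized Variant

The analysis in [2], [3] adds to $F$ the penalty
$$\rho\sum_i\Big[h\Big(\frac{n\|X_i\|^2}{3\mu}\Big)+h\Big(\frac{n\|Y_i\|^2}{3\mu}\Big)\Big],\qquad h(z)=e^{(z-1)_+^2}-1,$$
where $X_i,Y_i$ denote rows. Before the descent, the rows of $X_0,Y_0$ are shortened to length at most $\sqrt{\mu/n}$, and the columns are orthonormalized again. We allow any $\rho\ge1$ and any $0<\gamma\le1/20$. Let $\kappa=(2r_0+a)^2/c$. It depends only on the ring, and under (5) it bounds $\|M\|_2/\sigma$.

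**Proposition 1.** *For this variant, Theorem 1 holds with $C_2=2400\kappa$.*

*Proof.* Put $\epsilon=\sigma/(1200\kappa)$, assume $\|Q\|_2\le p\epsilon/2$, and let $n$ be large. It suffices to show again that $d\le16\|Q\|_2/p$ at every limit point. The treatment of the starting point and of the sign of the penalty follows the ideas of [2].

*The starting point.* As in (9), $\theta_0\le2\epsilon/\sigma$. Aligning principal vectors gives an orthonormal basis $U'$ of the range of $M$ with $\|X_0-U'\|_F\le\sqrt8\,\theta_0\le1/(200\kappa)$. By (5), shortening the rows does not increase this distance. Orthonormalization then lengthens rows by a factor of at most $200/199$, so the penalty starts at zero.

The new $X_0$ satisfies $\|(I-P_{X_0})M\|_F\le\|M\|_2/(200\kappa)\le\sigma/200$, and so does the new $Y_0$. With $S_0=X_0^TMY_0$, we get $d_0\le\sigma/100$ and $\theta_0\le1/100$.

The initial cost is at most $\frac12\|N\|_F^2=O(n^3)$. By the growth of $h$, every pair with no greater penalized cost has rows of length at most $\nu=\sqrt{\log n/n}$. Let $\mathcal K$ now be the set of pairs with such rows and with $\theta\le1/10$.

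*Lemma 3(c) holds on $\mathcal K$.* Each remainder has the form $AB^T$, with
$$\begin{aligned}R:&\quad A=(I-P)XS=(I-P)\Delta Y,&&B=(I-P)Y;\\ R':&\quad A=-(I-P_X)MU=(I-P_X)\Delta U,&&B=(I-P_Y)U.\end{aligned}$$
In both cases $\|A\|_F\le d$ and $\|B\|_F=\|(I-P_Y)U\|_F\le\min\{2,d/\sigma\}$, the last bound following as in Lemma 3(a). The rows satisfy $\|a_i\|\le2\nu(\|M\|_2+d)$ and $\|b_j\|\le2\nu$. Applying (14) to $f_i=a_ia_i^T$ and $g_j=b_jb_j^T$, and using Lemma 3(b), gives
$$\|\mathcal P_E(AB^T)\|_F^2\le p\theta^2d^2+4(\kappa+2)\nu^2\|W\|_2\,d^2\le pd^2/64 ,$$
since $\nu^2\|W\|_2\to0$. This bound and $\theta\le1/8$ are all that the proof of Lemma 3(c) required. The upper bound in (6) also gives $\|\mathcal P_E\Delta\|_F\le2\sqrt p\,d$ on $\mathcal K$.

*Steps 1 and 2.* The penalty is nonnegative and starts at zero, so (10) still applies. It now gives $d^2/4\le4d_0^2+3\epsilon(d+d_0)$, and hence $\theta\le d/\sigma\le1/20$. The induction and Step 2 go through as before.

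*Step 3.* Put $G=\Delta YS^{-1}$, so that $\|G\|_2\le d/(\sigma-d)\le1/19$. The columns of $X-G=MYS^{-1}$ lie in the range of $M$. The direction (12) therefore satisfies $X-\dot X=P(X-G)+P_XG$, whence
$$\|X_i-\dot X_i\|\le\tfrac{20}{19}\|u_i\|+\tfrac1{19}\|X_i\|.$$
If the penalty is active on row $i$, then $\|X_i\|>\sqrt3\,\|u_i\|$. The right-hand side is then less than $\|X_i\|$, so $\langle X_i,\dot X_i\rangle>0$. The same holds for $Y$.

Thus the penalty has nonnegative derivative along (12), and at a critical point the quantity (13) is at most zero. The equality in the last display of Step 3 becomes "$\le$", which gives the same conclusion. ∎
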